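\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\journal{}

\begin{document}

\begin{frontmatter}

\title{The Sharp Training Tolerance for Hamilton--Jacobi Based Policy-Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural policy iteration for Hamilton--Jacobi--Bellman equations solves a sequence of linear finite difference equations with step $h$, each up to a training error. Lee and Kim proved convergence when these errors are summable, and later estimates admit persistent errors with constants that are not uniform in $h$. In this paper, we keep the assumptions of Lee and Kim on the data and show that, if the scheme is strictly monotone along its optimal control, training errors of size $\epsilon\le ch$ leave an error of at most $3\epsilon$, plus a remainder that decays doubly exponentially after $O(1/h)$ iterations. The constant $c$ is explicit and contains no factor of the dimension or the horizon. The order $h$ is sharp. In a two-dimensional example the bound $3\epsilon$ holds in the limit whenever $\epsilon<h/8$, while errors of size $30h$ drive the iteration from every initial control to a permanent error of order one. We also show that averaging the iterates removes both the threshold and the factor $3$.
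\end{abstract}

\end{frontmatter}

\section{Introduction}
The value function of a deterministic optimal control problem is characterized as the viscosity solution of a first-order Hamilton--Jacobi--Bellman (HJB) equation~\cite{BC}. Policy iteration~\cite{Howard}, which is Newton's method for the Bellman equation~\cite{PB}, reduces this equation to a sequence of linear ones. For first-order problems the iterates may be too rough for the next control to be defined. Tang, Tran and Zhang~\cite{TTZ} removed this obstacle by using centered differences with step $h$ and an artificial viscosity of order $h$. They proved that the exact iterates converge to a function $V^h$, with a squared local $L^2$ error of order $2^{-n}e^{C/h}$, and that $V^h$ is within $C\sqrt h$ of the value function $V$.

In high dimensions the linear equations can only be solved approximately. Lee and Kim~\cite{LK} solve them with a physics-informed deep operator network (PI-DeepONet)~\cite{Lu,WWP}, which treats many terminal functions at once. Let $\epsilon_n$ denote the training error at step $n$ in the supremum norm. Their main result~\cite[Theorem~2 and Corollary~1]{LK} states that if $\epsilon_n\searrow0$ and $\sum_n\epsilon_n<\infty$, then the learned functions $v_n^h$ converge locally uniformly to a limit within $C\sqrt h$ of $V$. It does not say how accurately one has to train, or when one may stop.

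More recent works allow errors that do not vanish. Kim, Kim, Cho and Kim~\cite{KKCK} prove a supremum norm recursion with factorial weights. They work at fixed $h$ and point out that the limit $h\to0$ requires control of the error amplification. Yang and Kim~\cite[Theorem~3.6]{YK} obtain an $L^2$ estimate whose prefactor is exponential in the inverse viscosity. Both papers admit nonunique minimizing controls, which are excluded in~\cite{LK,TTZ} and here. For fixed positive viscosity, Gomes et al.~\cite{GGKTZ} prove global geometric and local quadratic convergence, together with a posteriori bounds for inexact steps. The exact iteration for stationary problems is studied in~\cite{CK}. Some amplification is to be expected: in Markov decision processes, evaluation errors can be multiplied by a power of the number of steps in the horizon~\cite[Section~6.2]{BT}, and this number is of order $1/h$ for our scheme.

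In this paper, we find the order of the largest training error for which no such loss occurs. There is an explicit length $\rho$, proportional to $h$, such that the algorithm of~\cite{LK}, without modification and from any initial control, satisfies
\[
\bar\epsilon:=\limsup_{n\to\infty}\epsilon_n<\frac\rho4
\quad\Longrightarrow\quad
\limsup_{n\to\infty}\|v_n^h-V^h\|_\infty\le\bar\epsilon+\frac{8\bar\epsilon^2}{\rho}\le3\bar\epsilon .
\]
This is Theorem~\ref{thm:main}, which also gives a bound after finitely many steps and a weaker bound in the degenerate case $\rho=0$. In particular, the accuracy $C\sqrt h$ is reached in $O(1/h)$ iterations with a fixed tolerance of order $h$. Two explicit examples show that this order cannot be improved. In the first, errors of size $30h$ cause an error of order one that never disappears (Theorem~\ref{thm:2d}). In the second, the amplification factor is unbounded as $\bar\epsilon/h\to\infty$, however large the viscosity parameter is (Theorem~\ref{thm:lqr}). Finally, if the control is updated from an average of the past iterates, the limiting error is at most $\bar\epsilon$, with no smallness condition (Theorem~\ref{thm:avg}).

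The main tool is a global one-step estimate, obtained by applying the comparison principle to a convex function of the error that vanishes except within $\rho$ of the maximal error. Absorbing a quadratic gradient term by a convex change of the unknown is a classical idea (see, e.g., \cite{Kob}), and the square of the error is used in a related way in~\cite[Theorem~3.1]{GGKTZ}. The truncation at the scale $\rho$ is what avoids the factor $e^{C/h}$.

\subsection{Organization of paper}
Section~\ref{sec:pre} recalls the control problem and the semi-discrete scheme. Section~\ref{sec:main} describes the algorithm and proves the upper bounds. The two examples are constructed in Section~\ref{sec:ex}, and Section~\ref{sec:conc} discusses what remains open.

\subsection{Notations}
\begin{itemize}
\item The components of $x\in\R^d$ are $x[i]$, its Euclidean norm is $|x|$, and $s_+:=\max\{s,0\}$.
\item $\|\cdot\|_\infty$ is the supremum over all arguments and, for vector-valued functions, over all components.
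\item $e_1,\dots,e_d$ is the standard basis and $e_{-i}:=-e_i$. Sums over $j$ run over $\pm1,\dots,\pm d$.
\item For $h>0$, we write $\nabla^h:=(\nabla^h_1,\dots,\nabla^h_d)$ and
\[
\nabla_i^hz(x):=\frac{z(x+he_i)-z(x-he_i)}{2h},\qquad
\Delta^hz(x):=\sum_j\frac{z(x+he_j)-z(x)}{h^2}.
\]
\item $\cX$ is the space of bounded continuous functions on $[0,T]\times\R^d$ that have a continuous derivative in $t$.
\end{itemize}

\section{Preliminary}\label{sec:pre}
\subsection{Optimal control and Hamilton--Jacobi--Bellman equation}
Let $U\subset\R^m$ be compact. The value function is
\[
V(t,x):=\inf\Big\{\int_t^TL(s,x_s,u_s)\,\de s+g(x_T):\ \dot x_s=f(s,x_s,u_s),\ x_t=x\Big\},
\]
where the infimum is over measurable controls with values in $U$. It solves $\partial_tV+H(t,x,D_xV)=0$ with $V(T,\cdot)=g$ in the viscosity sense. The Hamiltonian and its minimizer are
\begin{align*}
H(t,x,p)&:=\min_{\bu\in U}\{p\cdot f(t,x,\bu)+L(t,x,\bu)\},\\
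\hat u(t,x,p)&:=\argmin_{\bu\in U}\{p\cdot f(t,x,\bu)+L(t,x,\bu)\}.
\end{align*}
Our assumptions on the data are those of~\cite{LK,TTZ}.
\begin{enumerate}[label=(A\arabic*)]
\item The functions $f$, $L$ and $g$ are bounded and Lipschitz continuous.
\item The minimizer $\hat u(t,x,p)$ is unique, and $\hat u$ is Lipschitz continuous.
\end{enumerate}

Fix $\Lambda>0$ such that $p\mapsto f(t,x,\hat u(t,x,p))$ is $\Lambda$-Lipschitz in the Euclidean norm for all $(t,x)$. From now on we often omit the arguments $(t,x)$. The map $p\mapsto f(\hat u(p))$ is a continuous selection of supergradients of the concave function $H$, so it equals $D_pH$. Hence
\begin{equation}\label{eq:taylor}
0\le H(p)+D_pH(p)\cdot\xi-H(p+\xi)\le\frac\Lambda2|\xi|^2\qquad\text{for }p,\xi\in\R^d.
\end{equation}
Combining this with $(p+\xi)\cdot f(\bu)+L(\bu)\ge H(p+\xi)$ for $\xi=(D_pH(p)-f(\bu))/\Lambda$, we obtain the standard inequality
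\begin{equation}\label{eq:growth}
p\cdot f(\bu)+L(\bu)\ge H(p)+\frac1{2\Lambda}|f(\bu)-f(\hat u(p))|^2\qquad\text{for }\bu\in U.
\end{equation}

\subsection{Semi-discrete iterative scheme}
Throughout, $h\in(0,1)$ and $N\ge\max\{1,\|f\|_\infty/2\}$. A \emph{policy} is a continuous map $u:[0,T]\times\R^d\to U$. Put $\alpha_j(u):=N+\frac12f(t,x,u)\cdot e_j$ and
\begin{equation}\label{eq:gen}
\begin{split}
\cD_uz&:=\partial_tz+f(t,x,u)\cdot\nabla^hz+Nh\Delta^hz\\
&\phantom{:}=\partial_tz+\frac1h\sum_j\alpha_j(u)\big(z(t,x+he_j)-z(t,x)\big).
\end{split}
\end{equation}
The condition $N\ge\|f\|_\infty/2$ says exactly that all $\alpha_j$ are nonnegative, that is, that the scheme is monotone (cf.~\cite{KKCK}). We also set
\[
\cL[v,u]:=\cD_uv+L(t,x,u),\qquad
\cF[v]:=\partial_tv+H(t,x,\nabla^hv)+Nh\Delta^hv .
\]
Then $\cF[v]\le\cL[v,u]$, with equality for $u=\hat u(t,x,\nabla^hv)$.

The cost $J^h[u]\in\cX$ of a policy and the semi-discrete value function $V^h\in\cX$ are defined by
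\[
\cL[J^h[u],u]=0,\qquad\cF[V^h]=0,\qquad J^h[u](T,\cdot)=V^h(T,\cdot)=g.
\]
They exist and are unique by Picard iteration, since the spatial operators are Lipschitz in the supremum norm. We have $V^h=J^h[u_*]$ for $u_*:=\hat u(t,x,\nabla^hV^h)$. The following result is needed only to pass from $V^h$ to $V$.

\begin{thm}[{\cite[Theorem~3.3]{TTZ}}]\label{thm:ttz}
Assume (A1), (A2) and $N\ge\max\{1,\|f\|_\infty/2\}$. Then $\|V-V^h\|_\infty\le C_0\sqrt h$, where $C_0$ depends only on $d$, $N$, $T$ and the constants in (A1) and (A2).
\end{thm}

\section{Main Results and Methodology}\label{sec:main}
\subsection{Policy iteration with approximate evaluation}
We study Algorithm~\ref{alg:main}. Its plain version is the method of~\cite{LK}, where $v_n^h$ is the output of a PI-DeepONet with inputs $g$ and $u_n$. The averaged version differs only in the function used to update the policy.

\begin{algorithm}[h]
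\caption{Policy iteration with approximate evaluation}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} terminal function $g$, initial policy $u_0$
\For{$n=0,1,2,\dots$}
\State Train $v_n^h$ so that $\cL[v_n^h,u_n]\approx0$ and $v_n^h(T,\cdot)\approx g$.
\State \emph{Plain version:} $w_n^h:=v_n^h$.
\State \emph{Averaged version:} $w_0^h:=v_0^h$, and $w_n^h:=\frac2{n(n+1)}\sum_{k=1}^nk\,v_k^h$ if $n\ge1$.
\State $u_{n+1}(t,x):=\hat u(t,x,\nabla^hw_n^h(t,x))$.
\EndFor
\end{algorithmic}
\end{algorithm}

The network enters the analysis only through the following assumption. In contrast with~\cite{LK}, the errors need not decrease or tend to zero.
\begin{enumerate}[label=(A3)]
\item Each $v_n^h$ belongs to $\cX$, and there are bounded sequences $\epsilon_{1,n}$ and $\epsilon_{2,n}$ with
\[
\|\cL[v_n^h,u_n]\|_\infty\le\epsilon_{1,n},\qquad\|v_n^h(T,\cdot)-g\|_\infty\le\epsilon_{2,n}.
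\]
\end{enumerate}
We write
\begin{gather*}
\epsilon_n:=T\epsilon_{1,n}+\epsilon_{2,n},\qquad\bar\epsilon:=\limsup_{n\to\infty}\epsilon_n,\\
D:=\sup g-\inf g+T(\sup L-\inf L).
\end{gather*}

\subsection{Error analysis}
We begin with standard consequences of monotonicity (cf.~\cite{BET,KKCK,TTZ}).

\begin{prop}[Comparison]\label{prop:comp}
Let $u$ be a policy, $z\in\cX$ and $\eta\in\R$. If $\cD_uz\ge-\eta$, then
\begin{equation}\label{eq:comp}
z(t,x)\le\sup z(T,\cdot)+\eta(T-t).
\end{equation}
The same holds on any translate of $h\Z^d$, and with any earlier final time in place of $T$. Moreover, under (A1)--(A3):
\begin{enumerate}[label=(\alph*)]
\item $\inf g+(T-t)\inf L\le V^h\le J^h[u]\le\sup g+(T-t)\sup L$;
\item $\|v_n^h-J^h[u_n]\|_\infty\le\epsilon_n$;
\item $\|v-V^h\|_\infty\le T\|\cF[v]\|_\infty+\|v(T,\cdot)-g\|_\infty$ for every $v\in\cX$.
\end{enumerate}
\end{prop}
\begin{proof}
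Subtracting $\eta(T-t)$ from $z$, we may assume $\eta=0$. Let $S:=\sup z$ and $\lambda:=2dN/h$. Since $\alpha_j\ge0$ and $\sum_j\alpha_j=2dN$, formula~\eqref{eq:gen} gives $\partial_t(S-z)\le\lambda(S-z)$. Thus
\[
S-\sup z(T,\cdot)\le e^{\lambda T}(S-z(t,x))
\]
for all $(t,x)$. The infimum of the right side is zero, which proves~\eqref{eq:comp}. The argument is the same on a lattice or a shorter time interval.

For (a), apply~\eqref{eq:comp} to $-V^h$, to $J^h[u]$ and to $V^h-J^h[u]$, using $\cD_u(V^h-J^h[u])=\cL[V^h,u]\ge0$ for the last one. For (b), apply it to $\pm(v_n^h-J^h[u_n])$. For (c), use $\cD_{u_*}(v-V^h)\ge\cF[v]$, and $\cD_u(V^h-v)\ge-\cF[v]$ for $u=\hat u(\nabla^hv)$.
\end{proof}

The next definition measures how far the scheme is from losing monotonicity along the optimal policy.

\begin{defn}\label{def:margin}
A number $\mu>0$ is a \emph{margin} if $\alpha_j(u_*)\ge\mu$ on $[0,T]\times\R^d$ for all $j$. For $\rho>0$, we set
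\[
\Theta_\rho(E):=\begin{cases}E^2/(2\rho)&\text{if }0\le E\le\rho,\\ E-\rho/2&\text{if }E\ge\rho.\end{cases}
\]
\end{defn}

If $N>\|f\|_\infty/2$, then $N-\|f\|_\infty/2$ is a margin for every $g$. The function $\Theta_\rho$ is continuous and increasing, and $\Theta_\rho(E)\le E^2/(2\rho)$ for all $E\ge0$.

\begin{prop}[One-step estimate]\label{prop:step}
Assume (A1) and (A2). Let $\rho>0$ and $\gamma\ge0$ satisfy one of the following conditions:
\begin{enumerate}[label=(\Roman*)]
\item $\rho=\mu h/\Lambda$ for a margin $\mu$, and $\gamma=0$;
\item $\gamma=d\Lambda\rho^2/(2h^2)$.
\end{enumerate}
Put $W:=V^h+\gamma(T-t)$. Suppose that $v\in\cX$ and $E\ge0$ satisfy
\[
\cF[v]\le0,\qquad v(T,\cdot)\ge g,\qquad v-W\le E.
\]
Then the policy $u:=\hat u(t,x,\nabla^hv)$ satisfies $J^h[u]-W\le\Theta_\rho(E)$.
\end{prop}
\begin{proof}
Set $\varphi:=v-W$, $R:=-\cF[v]\ge0$ and $\Gamma:=\cL[W,u]$. Since $\cL[v,u]=\cF[v]$, we have
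\begin{equation}\label{eq:two}
\cD_u\varphi=-R-\Gamma,\qquad\cD_u(J^h[u]-v)=R.
\end{equation}

\emph{Step 1: a bound on $\Gamma$.} Fix $(t,x)$ and write
\begin{gather*}
\kappa:=h/\Lambda,\qquad\alpha_j:=\alpha_j(u),\qquad b_j:=\alpha_j(u_*)-\alpha_j(u),\\
\delta_j:=\varphi(t,x+he_j)-\varphi(t,x).
\end{gather*}
We use $\cL[V^h,u_*]=0$, then $\nabla^hV^h=\nabla^hv-\nabla^h\varphi$, and then~\eqref{eq:growth} with $p=\nabla^hv$ and $\bu=u_*$. This gives
\begin{align*}
\Gamma+\gamma&=L(u)-L(u_*)+(f(u)-f(u_*))\cdot\nabla^hV^h\\
&\le(f(u_*)-f(u))\cdot\nabla^h\varphi-\frac1{2\Lambda}|f(u_*)-f(u)|^2.
\end{align*}
As $b_j=\frac12(f(u_*)-f(u))\cdot e_j$, this inequality reads
\begin{equation}\label{eq:Gamma}
h\Gamma\le\sum_j\Big(b_j\delta_j-\kappa b_j^2-\frac{h\gamma}{2d}\Big).
\end{equation}

\emph{Step 2: a convex function of the error.} Let $\Phi(s):=(s-E+\rho)_+^2/(2\rho)$. It is convex and $C^1$, and $0\le\Phi'\le1$ on $(-\infty,E]$. We claim that
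\begin{equation}\label{eq:claim}
\cD_u\big(\Phi(\varphi)\big)\ge-R.
\end{equation}
By~\eqref{eq:gen} and~\eqref{eq:two},
\[
\cD_u\big(\Phi(\varphi)\big)=-\Phi'(\varphi)(R+\Gamma)+\frac1h\sum_j\alpha_jB_j,
\]
where $B_j:=\Phi(\varphi+\delta_j)-\Phi(\varphi)-\Phi'(\varphi)\delta_j\ge0$. It therefore suffices to show that $\Phi'(\varphi)h\Gamma\le\sum_j\alpha_jB_j$.

This is clear if $\sigma:=\varphi(t,x)-E+\rho\le0$. Otherwise $0<\sigma\le\rho$ and $\Phi'(\varphi)=\sigma/\rho$, and the bound $\varphi\le E$ gives $\delta_j\le\rho-\sigma$. By~\eqref{eq:Gamma}, it is enough to prove for each $j$ that
\begin{equation}\label{eq:scalar}
\frac{\alpha_j}2\big((\sigma+\delta)_+^2-\sigma^2-2\sigma\delta\big)
-\sigma\Big(b_j\delta-\kappa b_j^2-\frac{h\gamma}{2d}\Big)\ge0
\quad\text{for all }\delta\le\rho-\sigma .
\end{equation}
For $\delta\le-\sigma$, the left side is affine in $\delta$ with slope $-\sigma\alpha_j(u_*)\le0$. So we may assume $-\sigma\le\delta\le\rho-\sigma$. The first term then equals $\alpha_j\delta^2/2$. Note also that
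\begin{equation}\label{eq:young}
b_j\delta-\kappa b_j^2\le\frac{\delta^2}{4\kappa}.
\end{equation}

In case (II), we have $\delta^2/(4\kappa)\le\rho^2/(4\kappa)=h\gamma/(2d)$, and~\eqref{eq:scalar} follows.

In case (I), we have $\mu=\rho/\kappa$, and we may assume $b_j\delta>\kappa b_j^2$. Then either $b_j<0$ or $0<b_j<\delta/\kappa$. In both situations $b_j\le(\rho-\sigma)/\kappa$, so
\[
\alpha_j=\alpha_j(u_*)-b_j\ge\frac\rho\kappa-\frac{\rho-\sigma}\kappa=\frac\sigma\kappa .
\]
Together with~\eqref{eq:young}, this gives~\eqref{eq:scalar}. The claim~\eqref{eq:claim} is proved.

\emph{Step 3: comparison.} By~\eqref{eq:two} and~\eqref{eq:claim}, the function $Z:=J^h[u]-v+\Phi(\varphi)\in\cX$ satisfies $\cD_uZ\ge0$. The map $s\mapsto s-\Phi(s)$ is nondecreasing on $(-\infty,E]$. At $t=T$ we have $0\le\varphi\le E$, and hence $Z=\Phi(\varphi)-\varphi\le\Phi(0)$. Proposition~\ref{prop:comp} gives $Z\le\Phi(0)$ everywhere. Consequently,
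\[
J^h[u]-W=Z+\varphi-\Phi(\varphi)\le\Phi(0)+E-\Phi(E)=\Theta_\rho(E).\qedhere
\]
\end{proof}

With a margin, an exact step thus lowers the error by at least $\rho/2$ until the error falls below $\rho$, and the convergence is quadratic from then on. Training errors are harmless as long as they do not use up this gain.

\begin{thm}[Stability of $v_n^h$]\label{thm:main}
Assume (A1)--(A3), consider the plain version of Algorithm~\ref{alg:main} with any initial policy, and put $E_n:=\|v_n^h-V^h\|_\infty$. In (i) and (ii), let $\mu$ be a margin and $\rho:=\mu h/\Lambda$.
\begin{enumerate}[label=(\roman*)]
\item For all $n\ge0$, we have $E_{n+1}\le\Theta_\rho(E_n+\epsilon_n)+\epsilon_{n+1}$. If $\bar\epsilon<\rho/4$, then
\[
\limsup_{n\to\infty}E_n\le\bar\epsilon+\frac{8\bar\epsilon^2}\rho\le3\bar\epsilon,
\qquad
\limsup_{n\to\infty}\|J^h[u_n]-V^h\|_\infty\le\frac{8\bar\epsilon^2}\rho .
\]
\item Let $n_0:=\lceil4D/\rho\rceil+1$ and $k\ge0$. If $\epsilon_n\le\epsilon\le\rho/8$ for all $n\le n_0+k$, then
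\[
E_{n_0+k}\le3\epsilon+\rho\,2^{-2^k}.
\]
\item Whether or not a margin exists,
\[
\limsup_{n\to\infty}E_n\le3\bar\epsilon+\frac{8dT\Lambda\bar\epsilon^2}{h^2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Let $\rho$, $\gamma$ and $W$ be as in either case of Proposition~\ref{prop:step}, and put
\[
\beta_n:=\sup(v_n^h-W)+\epsilon_n.
\]
The terminal condition gives $\beta_n\ge0$, and Proposition~\ref{prop:comp}(a),(b) gives $\beta_n\le D+2\epsilon_n$. The function $v:=v_n^h+\epsilon_{1,n}(T-t)+\epsilon_{2,n}$ satisfies
\[
\cF[v]\le\cL[v_n^h,u_n]-\epsilon_{1,n}\le0,\qquad v(T,\cdot)\ge g,\qquad v-W\le\beta_n,
\]
and $\hat u(\nabla^hv)=u_{n+1}$. Proposition~\ref{prop:step} yields $J^h[u_{n+1}]-W\le\Theta_\rho(\beta_n)$. By Proposition~\ref{prop:comp}(a),(b), it follows that
\begin{align}
\|J^h[u_{n+1}]-V^h\|_\infty&\le\gamma T+\Theta_\rho(\beta_n),\label{eq:r1}\\
E_{n+1}&\le\gamma T+\Theta_\rho(\beta_n)+\epsilon_{n+1},\label{eq:r2}\\
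\beta_{n+1}&\le\Theta_\rho(\beta_n)+2\epsilon_{n+1}.\label{eq:r3}
\end{align}

Suppose that $\bar\epsilon<\rho/4$, and let $\bar\beta:=\limsup_n\beta_n<\infty$. By~\eqref{eq:r3}, we have $\bar\beta-\Theta_\rho(\bar\beta)\le2\bar\epsilon<\rho/2$, which forces $\bar\beta<\rho$. Then $\Theta_\rho(\bar\beta)\le\bar\beta/2$, so $\bar\beta\le4\bar\epsilon$ and
\begin{equation}\label{eq:r4}
\limsup_{n\to\infty}\Theta_\rho(\beta_n)\le8\bar\epsilon^2/\rho\le2\bar\epsilon .
\end{equation}
In case (I), we have $\gamma=0$ and $\beta_n\le E_n+\epsilon_n$, so \eqref{eq:r1}, \eqref{eq:r2} and~\eqref{eq:r4} prove (i). For (iii), use \eqref{eq:r2} and~\eqref{eq:r4} in case (II) with $\rho>4\bar\epsilon$, and let $\rho\searrow4\bar\epsilon$.

For (ii), we return to case (I). Here $\beta_0\le D+\rho$, and~\eqref{eq:r3} gives $\beta_{n+1}\le\max\{\beta_n-\rho/4,\rho\}$. Hence $\beta_{n_0-1}\le\rho$, which proves the case $i=0$ of
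\[
\Theta_\rho(\beta_{n_0+i-1})\le2\epsilon+\rho\,2^{-2^i},\qquad0\le i\le k.
\]
If this holds for some $i<k$, then $\beta_{n_0+i}\le4\epsilon+\rho\,2^{-2^i}$ by~\eqref{eq:r3}, and
\[
\Theta_\rho(\beta_{n_0+i})\le\frac{\beta_{n_0+i}^2}{2\rho}\le\frac{16\epsilon^2}\rho+\rho\,2^{-2^{i+1}}\le2\epsilon+\rho\,2^{-2^{i+1}}.
\]
The case $i=k$ and~\eqref{eq:r2} give (ii).
\end{proof}

Part (iii) with $\bar\epsilon=0$ recovers~\cite[Theorem~2 and Corollary~1]{LK}, with uniform convergence and without summability. For operator learning, it matters that the tolerance and the number of iterations can be chosen for a whole family of terminal functions.

\begin{cor}\label{cor:total}
Assume (A1)--(A3) and $N>\|f\|_\infty/2$. Let $G$ be a family of terminal functions with a common supremum bound and a common Lipschitz constant, and let $D_G$ be the supremum of $D$ over $G$. Put
\[
\rho:=\frac{(N-\|f\|_\infty/2)h}\Lambda,\qquad\text{and let}\quad M\ge\Big\lceil\frac{4D_G}\rho\Big\rceil+1.
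\]
If the plain version achieves $\epsilon_n\le\rho/8$ for all $n\le M$ and $g\in G$, then
\[
\sup_{g\in G}\|v_M^h-V\|_\infty\le C_0\sqrt h+\rho .
\]
\end{cor}
\begin{proof}
Theorem~\ref{thm:main}(ii) gives $E_M\le3\rho/8+\rho/2$ for each $g\in G$. Now apply Theorem~\ref{thm:ttz}.
\end{proof}

\subsection{Removing the threshold by averaging}
The averaged version is a damped Newton method~\cite{Deu}, with the step sizes familiar from the Frank--Wolfe method. Updating the policy from an average of past evaluations, so that their errors may cancel, is a known device in reinforcement learning~\cite{Politex,Vie}. In our setting it works for training errors of any size and needs no margin.

\begin{thm}[Stability of $w_n^h$]\label{thm:avg}
Assume (A1)--(A3), and consider the averaged version of Algorithm~\ref{alg:main}. Put $\epsilon:=\sup_n\epsilon_n$ and
\[
\bar r_n:=\frac2{n(n+1)}\sum_{k=1}^nk\,\cL[v_k^h,u_k].
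\]
Then, for all $n\ge1$,
\[
\|w_n^h-V^h\|_\infty\le T\|\bar r_n\|_\infty+\|w_n^h(T,\cdot)-g\|_\infty+\frac{2dT\Lambda(D+2\epsilon)^2}{(n+1)h^2}.
\]
In particular, $\limsup_n\|w_n^h-V^h\|_\infty\le\bar\epsilon$ and $\limsup_n\|w_n^h-V\|_\infty\le\bar\epsilon+C_0\sqrt h$.
\end{thm}
\begin{proof}
Let $\theta_n:=2/(n+1)$ and $S_n:=n(n+1)/2$. For $n\ge1$ we have $w_n^h=(1-\theta_n)w_{n-1}^h+\theta_nv_n^h$. Since $\cL[\cdot,u_n]$ is affine and $\cL[w_{n-1}^h,u_n]=\cF[w_{n-1}^h]$,
\begin{equation}\label{eq:avg}
S_n\cF[w_n^h]=S_{n-1}\cF[w_{n-1}^h]+n\,\cL[v_n^h,u_n]-S_nQ_n,
\end{equation}
where $Q_n:=\cL[w_n^h,u_n]-\cF[w_n^h]$. The function $Q_n$ is the middle expression in~\eqref{eq:taylor} with $p=\nabla^hw_{n-1}^h$ and $\xi=\theta_n\nabla^h(v_n^h-w_{n-1}^h)$.

By Proposition~\ref{prop:comp}(a),(b), we have $V^h-\epsilon\le v_k^h\le V^h+D+\epsilon$ for all $k$, and the same holds for $w_k^h$. Thus $\|v_n^h-w_{n-1}^h\|_\infty\le D+2\epsilon$. Since $S_n\theta_n^2\le2$, we obtain
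\[
0\le S_nQ_n\le d\Lambda(D+2\epsilon)^2/h^2.
\]
Summing~\eqref{eq:avg} and using $S_0=0$ gives
\[
\|\cF[w_n^h]-\bar r_n\|_\infty\le\frac{2d\Lambda(D+2\epsilon)^2}{(n+1)h^2}.
\]
The estimate now follows from Proposition~\ref{prop:comp}(c). Its first two terms add up to at most $S_n^{-1}\sum_{k=1}^nk\epsilon_k$, whose upper limit is at most $\bar\epsilon$. The last assertion follows from Theorem~\ref{thm:ttz}.
\end{proof}

The coefficient $1$ of $\bar\epsilon$ is optimal, as the choice $u_0=u_*$ and $v_n^h=V^h+\bar\epsilon$ shows. The price of averaging is a remainder that decays much more slowly than the one in Theorem~\ref{thm:main}(ii).

\section{Examples}\label{sec:ex}
We now show that the plain version does need a tolerance of order $h$. In both examples the data satisfy (A1) and (A2) and do not depend on $h$, and the iteration can be started from the optimal policy.

\subsection{Synthetic case 2D}
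Let $d=2$, $U=[-1,1]^2$, $N=1$ and
\begin{equation}\label{eq:2d}
f(\bu)=2\bu,\qquad L(\bu)=3|\bu[1]|+11|\bu[2]|+|\bu|^2,\qquad g=0.
\end{equation}
With $q:=2p$ and $(c_1,c_2):=(3,11)$, the minimizer is
\begin{equation}\label{eq:2dmin}
\hat u(p)[i]=-\sgn(q[i])\min\big\{1,\tfrac12(|q[i]|-c_i)_+\big\}.
\end{equation}
Hence $V=V^h=0$ and $u_*=0$, and we may take $\Lambda=2$ and $\mu=1$. Theorem~\ref{thm:main} gives $\limsup_n\|v_n^h-V\|_\infty\le3\bar\epsilon$ whenever $\bar\epsilon<h/8$.

\begin{thm}[Failure at a tolerance of order $h$]\label{thm:2d}
Consider the data~\eqref{eq:2d}. For every $T>0$, every $h\in(0,1)$ and every initial policy, the plain version has a run that satisfies (A3) with $\epsilon_{1,n}=0$ and $\epsilon_{2,n}=30h$, and for which
\[
\|v_n^h-V\|_\infty\ge4T\qquad\text{for all }n\ge504T/h.
\]
\end{thm}

The policies below split the lattice into closed strips, and the terminal errors raise and lower neighboring strips in turn. This is related to the classical fact that policy iteration for multichain average cost problems can cycle if the relative values are chosen badly (see~\cite{FS}).

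\begin{proof}
\emph{Step 1: a periodic pattern.} Define $\psi_0:\Z^2\to[0,60]$, with period $8$ in $k[1]$ and period $4$ in $k[2]$, by the first two rows of the table below. Put $\psi_n(k):=\psi_0(k+n(4,2))$. The last two rows show $\psi_1$.
\[
\begin{array}{ll|cccccccc}
&k[1]\bmod8&0&1&2&3&4&5&6&7\\\hline
\psi_0,&k[2]\equiv0,1&0&0&52&60&54&54&60&52\\
\psi_0,&k[2]\equiv2,3&0&0&36&60&54&54&60&36\\\hline
\psi_1,&k[2]\equiv0,1&54&54&60&36&0&0&36&60\\
\psi_1,&k[2]\equiv2,3&54&54&60&52&0&0&52&60
\end{array}
\]
Let $q_n(k)[i]:=\psi_n(k+e_i)-\psi_n(k-e_i)$ and $a_n(k):=\hat u(q_n(k)/2)$, and set
\[
\Sigma_n(k,\bu):=L(\bu)+\sum_j(1+\bu\cdot e_j)\big(\psi_n(k+e_j)-\psi_n(k)\big).
\]
We claim that, for all $n\ge0$ and $k\in\Z^2$,
\begin{equation}\label{eq:pattern}
\Sigma_{n+1}(k,a_n(k))=4,\qquad
\hat u(q/2)=a_n(k)\quad\text{if }\|q-q_n(k)\|_\infty\le1.
\end{equation}
By translation, we may take $n=0$. The reflection $k[1]\mapsto1-k[1]$ preserves $\psi_0$ and $\psi_1$, and $L$ is even in $\bu[1]$, so we may also take $k[1]\in\{1,2,3,4\}$. The remaining cases are as follows.
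\[
\begin{array}{cc|c|c|l}
k[1]&k[2]&q_0(k)&a_0(k)&\Sigma_1(k,a_0(k))\\\hline
1&\text{any}&(52,0)\text{ or }(36,0)&(-1,0)&4+2(54-54)\\
2&\text{any}&(60,\pm16)&(-1,\mp1)&16+2(54-60)\\
3&0,1&(2,0)&(0,0)&60+0+52+36-4\cdot36\\
3&2,3&(18,0)&(-1,0)&4+2(60-52)+(36-52)\\
4&\text{any}&(-6,0)&(1,0)&4+2(0-0)
\end{array}
\]
Every entry of the last column equals $4$. By~\eqref{eq:2dmin}, the first component of $\hat u$ is $0$ for $|q[1]|\le3$ and $-\sgn q[1]$ for $|q[1]|\ge5$. The corresponding thresholds for the second component are $11$ and $13$. This proves~\eqref{eq:pattern}. Since $0\le L\le16$ and $0\le\psi_n\le60$, we also have
\begin{equation}\label{eq:252}
|\Sigma_n(k,\bu)-4|\le12+4\cdot60=252\qquad\text{for all }\bu\in U.
\end{equation}

\emph{Step 2: the run.} Take a smooth function $\chi:\R^2\to[0,1]$ supported in $(-\frac12,\frac12)^2$, and a point $\xi$ with $\chi(\xi)=1$. Given $u_n$, let $v_n^h\in\cX$ solve
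\[
\cL[v_n^h,u_n]=0,\qquad v_n^h(T,x)=h\sum_{k\in\Z^2}(\psi_n(k)-30)\,\chi(x/h-k).
\]
Then (A3) holds with $\epsilon_{1,n}=0$ and $\epsilon_{2,n}=30h$. On the lattice of points $x_k:=h(\xi+k)$, define
\[
z_n(t,x_k):=v_n^h(t,x_k)-4(T-t)-h(\psi_n(k)-30).
\]
By~\eqref{eq:gen}, we have $z_n(T,x_k)=0$ and
\begin{equation}\label{eq:zn}
\cD_{u_n}z_n(t,x_k)=4-\Sigma_n(k,u_n(t,x_k)).
\end{equation}

\emph{Step 3: the pattern spreads backward in time.} Let $\tau:=h/504$. We show by induction that the right side of~\eqref{eq:zn} vanishes for $T-t<n\tau$. For $n=0$ there is nothing to prove. If the statement holds for $n$, then~\eqref{eq:252} and Proposition~\ref{prop:comp}, applied to $\pm z_n$ on the lattice, give
\begin{equation}\label{eq:spread}
|z_n(t,x_k)|\le252\,(T-t-n\tau)_+ .
\end{equation}
For $T-t<(n+1)\tau$, the right side is at most $h/2$, so each component of $2\nabla^hv_n^h(t,x_k)-q_n(k)$ has modulus at most $1$. By~\eqref{eq:pattern}, we then have $u_{n+1}(t,x_k)=a_n(k)$ and $\Sigma_{n+1}(k,u_{n+1}(t,x_k))=4$. This completes the induction.

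If $n\tau\ge T$, then~\eqref{eq:spread} shows that $z_n\equiv0$. Hence $v_n^h(0,x_k)=4T+h(\psi_n(k)-30)$ for all $k$, and we choose $k$ with $\psi_n(k)=60$.
\end{proof}

The proof applies to every $\xi$ with $\chi(\xi)=1$. We can therefore arrange that $v_n^h(0,\cdot)\ge4T-30h$ on a set of density arbitrarily close to one.

\subsection{LQR with a compact control set}
The previous example uses the smallest admissible viscosity, $N=\|f\|_\infty/2$. To treat larger values, let $d=1$, $U=[-1,1]$ and
\begin{equation}\label{eq:lqr}
f(\bu)=\bu,\qquad L(\bu)=\bu^2/2,\qquad g=0,
\end{equation}
with any $N\ge1$. Here $V=V^h=0$, and $\hat u(p)=-p$ for $|p|\le1$. Theorem~\ref{thm:main} applies with $\rho=Nh$.

\begin{thm}[Unbounded amplification]\label{thm:lqr}
Consider the data~\eqref{eq:lqr}. Let $K=2^\ell$ for an integer $\ell\ge1$, and let $h\le K^{-2}$. The plain version has a run starting from $u_0=0$ that satisfies (A3) with $\epsilon_{1,n}=(N+2)Kh$ and $\epsilon_{2,n}=Kh/2$, and for which
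\[
\|v_n^h-V\|_\infty\ge\frac{TK^2h}{32\,\ell^2}\qquad\text{for all large }n.
\]
\end{thm}
\begin{proof}
Let $P$ be the $\ell$-periodic function given by
\[
P(y):=2^{-i}\min\{y-i,\,i+1-y\}\qquad\text{for }y\in[i,i+1],\ i=0,\dots,\ell-1.
\]
It is $1$-Lipschitz with values in $[0,\frac12]$, and its mean $c$ lies in $[\frac1{4\ell},\frac1{2\ell}]$. We have $P(y+1)=P(y)/2$ on $[0,\ell-1]$, and $P\le1/K$ on $[\ell-1,\ell]$. Therefore
\begin{equation}\label{eq:halving}
\big|P(y)\big(\tfrac12P(y)-P(y+1)\big)\big|\le\frac1{2K}\qquad\text{for all }y\in\R.
\end{equation}
The function $\Psi(y):=\int_0^y(P(s)-c)\,\de s$ is periodic, with $|\Psi|\le\frac12$ and $|\Psi'|\le\frac12$. For $0\le a\le a_*:=K\sqrt h\le1$, set
\[
\phi_{n,a}(t,x):=\frac{a^2c^2}2(T-t)+a\sqrt h\,\Psi\Big(\frac{x-act}{\sqrt h}+n\Big).
\]
Then $|\phi_{n,a}(T,\cdot)|\le Kh/2$. Write $y:=(x-act)/\sqrt h+n$ and
\[
p:=\partial_x\phi_{n,a}=a(P(y)-c),\qquad p':=\partial_x\phi_{n+1,a}=a(P(y+1)-c).
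\]
Since $\partial_t\phi_{n+1,a}=-a^2c^2/2-acp'$, we find
\[
\partial_t\phi_{n+1,a}-pp'+\tfrac12p^2=a^2P(y)\big(\tfrac12P(y)-P(y+1)\big).
\]
By~\eqref{eq:halving}, this has modulus at most $Kh/2$.

The functions $p$ and $p'$ are bounded by $\frac12$ and are $K$-Lipschitz in $x$. Hence $\nabla^h\phi_{n,a}$ and $\nabla^h\phi_{n+1,a}$ are bounded by $\frac12$ and differ from $p$ and $p'$ by at most $Kh/2$. Substituting them for $p$ and $p'$ changes $-pp'+\frac12p^2$ by at most $3Kh/4$. Moreover, $|\Delta^h\phi_{n+1,a}|\le K$. Altogether,
\begin{equation}\label{eq:lqrres}
\big\|\cL[\phi_{n+1,a},\hat u(\nabla^h\phi_{n,a})]\big\|_\infty\le\big(N+\tfrac54\big)Kh .
\end{equation}

Now let $a_n:=\min\{n\eta,a_*\}$ with $\eta>0$, and $v_n^h:=\phi_{n,a_n}$. Then $v_0^h=0$ is the exact cost of $u_0=0$. For fixed $h$, both $\phi_{n,a}$ and $\partial_t\phi_{n,a}$ are Lipschitz in $a$, uniformly in $(n,t,x)$. If $\eta$ is small enough, we thus have
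\[
\|\cD_{u_{n+1}}(\phi_{n+1,a_{n+1}}-\phi_{n+1,a_n})\|_\infty\le\tfrac34Kh\qquad\text{for all }n.
\]
Together with~\eqref{eq:lqrres} for $a=a_n$, this gives (A3) with $\epsilon_{1,n}=(N+2)Kh$. Finally, for $n\ge a_*/\eta$,
\[
v_n^h(0,-n\sqrt h)=\frac{a_*^2c^2T}2\ge\frac{TK^2h}{32\,\ell^2}.\qedhere
\]
\end{proof}

In this example the ratio of the limiting error to the training error is at least a constant multiple of $K/(\log K)^2$. So, for every $N$, no bound $\limsup_nE_n\le C\bar\epsilon$ with $C$ independent of $h$ can hold on a range $\bar\epsilon\le\omega(h)$ with $\omega(h)/h\to\infty$. Taking $K$ comparable to $h^{-1/2}$, we also see that training errors of order $\sqrt h$, the size of the discretization bound, can leave an error of order $(\log(1/h))^{-2}$. By Theorem~\ref{thm:avg}, the averaged version reaches the accuracy $C\sqrt h$ with the same tolerance.

\section{Conclusion}\label{sec:conc}
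Under a monotonicity margin, semi-discrete policy iteration tolerates persistent training errors up to the order $h$ and at most triples them. This order is optimal, and averaging removes the restriction at the cost of more iterations. As in~\cite{LK}, the training errors are measured in the supremum norm on the whole space, and we do not address how an optimizer achieves them. Our example with an error of order one has $N=\|f\|_\infty/2$. For larger $N$ we have shown that uniform stability ends at the order $h$, but we do not know the largest tolerance that still guarantees convergence to $V$ as $h\to0$.

\end{document}
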